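\documentclass[11pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\bs}{\boldsymbol}
\newcommand{\thb}{\bs{\theta}}
\newcommand{\thh}{\widehat{\bs{\theta}}}
\newcommand{\etb}{\bs{\eta}}
\newcommand{\x}{\bs{x}}
\newcommand{\db}{\bs{d}}
\newcommand{\ub}{\bs{u}}
\newcommand{\hb}{\bs{h}}
\newcommand{\hh}{\widehat{\bs{h}}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof for the Computation of\\ Likelihood Ratio Ordered Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
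Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be pairs of real observations, and suppose that the conditional distribution of $Y$ given $X=x$ increases with $x$ in likelihood ratio order. M\"osching and D\"umbgen proved that the corresponding empirical likelihood problem has exactly one solution, and that a quasi-Newton algorithm converges to it. This note gives a shorter, self-contained proof of both facts. Existence follows from writing each relevant cell of the data table as a minimum of two maxima of occupied cells. Convergence follows from the fact that each iteration removes a fixed fraction of the remaining error in the objective. In particular, the convergence is geometric, with or without the calibration steps used in practice.
\end{abstract}

\section{Introduction}

Suppose that a real response $Y$ is observed together with a real covariate $X$, and let $Q_x$ be its conditional distribution given $X=x$. The family $(Q_x)_x$ is called likelihood ratio ordered if, whenever $x<x'$, the ratio of suitable densities of $Q_{x'}$ and $Q_x$ is nondecreasing. For a distribution of $(X,Y)$ on a finite grid, this says that the matrix of cell probabilities is totally positive of order two (TP2). Estimation by empirical likelihood thus amounts to fitting a TP2 matrix to a table of counts, most of which are typically zero.

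Maximum likelihood estimation under this order was studied by \citet{DKR} for two multinomial distributions and by \citet{DF} for several. The regression problem was treated by \citet{MD}. They reduced it to the minimization of a strictly convex function $f$ over a polyhedral cone $\Theta$, and they designed an algorithm which combines isotonic least squares fits, as in \citet{Jongbloed}, with the step size rule of \citet{DFJ}. Their main result is that the iterates converge, from any starting point, to the unique minimizer $\thh$ of $f$ on $\Theta$. It consists of their Theorem~3.2 (existence and uniqueness) and Theorem~3.4 (convergence), in the numbering of the revised arXiv version.

Their proof, the only one known to us, has several layers. For existence, a limiting direction is extracted from a hypothetical unbounded sequence, and its zeros are propagated through the table case by case. For convergence, a general lemma on quadratic approximations shows that the search direction depends continuously on the current parameter and bounds the possible improvement from below. After this has been transferred to the problem at hand and combined with a lemma of \citet{DFJ}, a covering argument shows that only finitely many iterates lie outside any neighbourhood of $\thh$.

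The present note replaces these arguments with the two inequalities
\[
	\max_p |\theta_p| \ \le \ 7 f(\thb)
	\qquad\text{and}\qquad
	f(\thb^{(s+1)}) - f(\thh) \ \le \ (1-\eps^2/4) \bigl( f(\thb^{(s)}) - f(\thh) \bigr) .
\]
The first holds for every $\thb\in\Theta$. The second holds for consecutive iterates, with a constant $\eps>0$ depending only on the data and the starting point. No subsequences or coverings are needed, and neither is continuity of the search direction. Apart from basic convexity, we use only Taylor's formula and the fact that continuous functions on compact sets attain their extrema. The conclusion is stronger than the original one, since it includes a rate.

Several ideas come from earlier work. \citet{LUZ} observed, for binary variables, that the totally positive maximum likelihood estimator is supported on the lattice generated by the sample. Sublattices of product spaces had been described in general by \citet{Topkis}. Our first inequality is a quantitative form of the lattice argument, based on the fact that four observations generate any given cell of this lattice in the plane. The second inequality adapts a technique from convex optimization. \citet{KSJ} derive geometric rates for Newton-type methods from two-sided multiplicative bounds on the Hessian, and \citet{LW} obtain such rates for general quadratic models. Their theorems do not apply directly, because they presuppose a minimizer and secure progress by testing for sufficient decrease or by enlarging the quadratic term, while the algorithm considered here does neither. Finally, the step size bound in Lemma~\ref{Lem:Step} is due to \citet{DFJ}. We claim no novelty for it but include a short proof.

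Section~\ref{Sec:EL} fixes the notation. Section~\ref{Sec:Estimation} describes the optimization problem and the algorithm, both taken from \citet{MD}, and states the results. These are proved in Appendix~\ref{App:Proofs}. Appendix~\ref{App:Details} verifies some side remarks on which the two theorems do not depend.

\section{Empirical likelihood modelling}
\label{Sec:EL}

Let $x_1<\cdots<x_\ell$ and $y_1<\cdots<y_m$ be the distinct values among the $X_i$ and the $Y_i$, respectively. We call $p=(j,k)\in\{1,\ldots,\ell\}\times\{1,\ldots,m\}$ the \emph{cell} in row $j$ and column $k$, and we write $w_p=w_{jk}$ for the number of observations equal to $(x_j,y_k)$. The cell is \emph{occupied} if $w_p>0$. Thus the $w_p$ are nonnegative integers with sum $n$, and every row and every column contains an occupied cell. Nothing else about the data will be used.

Let $p\wedge p'$ and $p\vee p'$ be the componentwise minimum and maximum of two cells. A matrix $\hb\in[0,\infty)^{\ell\times m}$ is TP2 if
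\begin{equation}
\label{eq:TP2}
	h_p \, h_{p'} \ \le \ h_{p\wedge p'} \, h_{p\vee p'}
	\quad\text{for all cells } p,p' .
\end{equation}
The joint distribution of $(X,Y)$ is estimated by the TP2 matrix $\hh$ maximizing
\[
	L(\hb) \ := \ \sum_p ( w_p \log h_p - n h_p ) + n ,
\]
where $0\log 0:=0$. On matrices with total mass one, $L$ is the empirical log-likelihood. Row $j$ of $\hh$, divided by its sum, is the estimate of $Q_{x_j}$.

\section{Estimation}
\label{Sec:Estimation}

\subsection{Dimension reduction}

With the $(x,y)$-plane in mind, we say that $(j',k')$ is \emph{northwest} of $(j,k)$, and that $(j,k)$ is \emph{southeast} of $(j',k')$, if $j'\le j$ and $k'\ge k$. Let $\PP$ consist of the cells which have an occupied cell to their northwest and an occupied cell to their southeast. In particular, occupied cells belong to $\PP$.

\begin{Lemma}
\label{Lem:Lattice}
\textbf{(a)} If $p,p'\in\PP$ and $p$ is northwest of $p'$, then $\PP$ contains the rectangle of all cells between $p\wedge p'$ and $p\vee p'$.

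\noindent
\textbf{(b)} For each $p\in\PP$ there are occupied cells $p_1,\ldots,p_4$, not necessarily distinct, such that
\begin{equation}
\label{eq:Four}
	p \ = \ (p_1\vee p_2)\wedge(p_3\vee p_4) .
\end{equation}
\end{Lemma}

Part~(a) was also noted by \citet{MD}. It implies that $\PP$ is closed under $\wedge$ and $\vee$, and that $\PP$ meets each row and each column in an interval. Part~(b) takes the place of their case distinctions.

\subsection{Reparametrization and existence}

We equip $\R^\PP$ with the standard inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and we think of $\theta_p$ as $\log h_p$. Let $\Theta$ be the closed convex cone of all $\thb\in\R^\PP$ with
\begin{equation}
\label{eq:Theta}
	\theta_{j-1,k} + \theta_{j,k-1} \ \le \ \theta_{j-1,k-1} + \theta_{jk}
	\quad\text{if } (j-1,k),(j,k-1)\in\PP .
\end{equation}
The objective is the smooth and strictly convex function
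\[
	f(\thb) \ := \ \sum_{p\in\PP} \bigl( n \exp(\theta_p) - w_p\theta_p \bigr) .
\]

\begin{Theorem}
\label{Thm:Existence}
Every $\thb\in\Theta$ satisfies $\max_{p\in\PP}|\theta_p| \le 7f(\thb)$. Consequently, $f$ has exactly one minimizer $\thh$ on $\Theta$.
\end{Theorem}

The estimator $\hh$ has entries $\exp(\widehat\theta_p)$ on $\PP$ and zeros elsewhere, see Appendix~\ref{App:Details}. From now on we write
\[
	\Delta(\thb) \ := \ f(\thb)-f(\thh) .
\]

\subsection{Finding a proposal}

The algorithm approximates $f$ by a quadratic function, of which there are two versions. For the \emph{row version}, let
\[
	(T\x)_{jk} \ := \ x_{jk}-x_{j,k-1}
	\quad\text{and}\quad
	v_{jk}(\thb) \ := \ n \sum_{k'\ge k \,:\, (j,k')\in\PP} \exp(\theta_{jk'})
\]
for $(j,k)\in\PP$, where $x_{j,k-1}$ is read as $0$ if $(j,k-1)\notin\PP$. The \emph{column version} results from exchanging the roles of $j$ and $k$. In either case $T$ is a linear bijection of $\R^\PP$, so
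\[
	\|\x\|_{\thb}^2 \ := \ \sum_{p\in\PP} v_p(\thb) \, (T\x)_p^2
\]
is a positive definite quadratic form in $\x$. For $\thb\in\Theta$, the proposal is
\[
	\Psi(\thb) \ := \ \argmin_{\etb\in\Theta} \, \phi_{\thb}(\etb-\thb) ,
	\quad\text{where}\quad
	\phi_{\thb}(\x) \ := \ \langle\nabla f(\thb),\x\rangle + \tfrac12 \|\x\|_{\thb}^2 .
\]
Completing the square in the coordinates $T\etb$ gives the weighted isotonic regressions by which \citet{MD} define $\Psi^{\rm row}$ and $\Psi^{\rm col}$.

Now fix a starting point $\thb^{(0)}\in\Theta$. By Theorem~\ref{Thm:Existence}, the convex set
\[
	K \ := \ \bigl\{ \thb\in\Theta : f(\thb)\le f(\thb^{(0)}) \bigr\}
\]
is compact. The ratio
\begin{equation}
\label{eq:Ratio}
	\frac{\langle \x,\nabla^2 f(\etb)\x\rangle}{\|\x\|_{\thb}^2}
	\ = \ \frac{n\sum_{p\in\PP}\exp(\eta_p)\,x_p^2}{\|\x\|_{\thb}^2}
\end{equation}
is positive and continuous for $\thb,\etb\in K$ and $\|\x\|=1$, and it does not change if $\x$ is rescaled. Hence it lies in $[\eps,1/\eps]$ for some $\eps\in(0,1]$, which we choose to work for both versions. By Taylor's formula,
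\begin{equation}
\label{eq:Taylor}
	\frac{\eps}{2}\|\x\|_{\thb}^2
	\ \le \ f(\thb+\x)-f(\thb)-\langle\nabla f(\thb),\x\rangle
	\ \le \ \frac{1}{2\eps}\|\x\|_{\thb}^2
	\quad\text{if } \thb,\thb+\x\in K .
\end{equation}
These bounds control the gain achieved by moving towards the proposal,
\[
	\rho_{\thb}(t) \ := \ f(\thb)-f\bigl(\thb+t(\Psi(\thb)-\thb)\bigr) ,
	\quad 0\le t\le1 .
\]

\begin{Lemma}
\label{Lem:Gain}
If $\thb\in K\setminus\{\thh\}$, then $\Psi(\thb)\ne\thb$ and $\rho_{\thb}(\eps)\ge\eps^2\Delta(\thb)$.
\end{Lemma}

\subsection{From the proposal to the next parameter}

The function $\rho_{\thb}$ is concave with $\rho_{\thb}(0)=0$. Since $\phi_{\thb}(\Psi(\thb)-\thb)\le\phi_{\thb}(\bs0)=0$, its initial slope satisfies
\begin{equation}
\label{eq:Slope}
	\delta(\thb) \ := \ \rho_{\thb}'(0)
	\ = \ \langle\nabla f(\thb),\thb-\Psi(\thb)\rangle
	\ \ge \ \tfrac12\|\Psi(\thb)-\thb\|_{\thb}^2 .
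\end{equation}
A \emph{step} of the algorithm leaves $\thb$ unchanged if $\Psi(\thb)=\thb$. Otherwise $\delta(\thb)>0$, and $\rho_{\thb}$ is strictly concave. Let $t_o$ then be the largest of the numbers $1,\frac12,\frac14,\ldots$ at which $\rho_{\thb}$ is nonnegative, and put
\[
	\alpha \ := \ 1-\frac{\rho_{\thb}(t_o)}{\delta(\thb)\,t_o} \ \in \ (0,1] ,
	\qquad
	t_* \ := \ t_o\min\Bigl(1,\frac{1}{2\alpha}\Bigr) .
\]
The step replaces $\thb$ with $\thb+t_*(\Psi(\thb)-\thb)\in\Theta$. This is the Hermite interpolation rule used by \citet{MD}: the parabola $t\mapsto\delta(\thb)\,t\,(1-\alpha t/t_o)$ agrees with $\rho_{\thb}$ at $0$ and $t_o$, it has the same slope at $0$, and $t_*$ maximizes it on $[0,t_o]$.

\begin{Lemma}[\citealp{DFJ}]
\label{Lem:Step}
If $\thb\in\Theta$ and $\Psi(\thb)\ne\thb$, then $\rho_{\thb}(t_*)\ge\frac14\max_{t\in[0,1]}\rho_{\thb}(t)$.
\end{Lemma}

\subsection{The complete algorithm}

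In the basic algorithm, $\thb^{(s+1)}$ results from one step applied to $\thb^{(s)}$, where the row or column version may be chosen arbitrarily each time. In practice, $\thb^{(s)}$ is first \emph{calibrated}, possibly several times. This means adding to each row, or to each column, the constant which makes $f$ smallest. Such shifts preserve \eqref{eq:Theta} and do not increase $f$, so the following theorem covers both variants.

\begin{Theorem}
\label{Thm:Convergence}
Let $\thb^{(0)}\in\Theta$. For each $s\ge0$, let $\thb^{(s+1)}$ result from one step of either version, applied to $\thb^{(s)}$ or to any other $\thb\in\Theta$ with $f(\thb)\le f(\thb^{(s)})$. Then
\[
	\frac{\eps}{2}\,\|\thb^{(s)}-\thh\|_{\thh}^2
	\ \le \ \Delta(\thb^{(s)})
	\ \le \ (1-\eps^2/4)^s\,\Delta(\thb^{(0)})
	\quad\text{for all } s\ge0 .
\]
In particular, $\thb^{(s)}\to\thh$ as $s\to\infty$.
\end{Theorem}

The proof also justifies the usual rule of stopping once $\delta(\thb)$ falls below a threshold $\delta_o>0$. Indeed,
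\begin{equation}
\label{eq:Stop}
	\eps\,\Delta(\thb) \ \le \ \delta(\thb) \ \le \ (2/\eps)\,\Delta(\thb)
	\quad\text{for } \thb\in K .
\end{equation}
For fixed data and starting point, the algorithm therefore stops after $O(\log(1/\delta_o))$ steps as $\delta_o\to0$, and at that time $\Delta<\delta_o/\eps$. One admissible constant is $\eps=(2n)^{-2}\exp(-14f(\thb^{(0)}))$. This value is very small and is not meant to describe the speed seen in applications.

\begin{thebibliography}{9}

\bibitem[Dardanoni and Forcina(1998)]{DF}
Dardanoni, V. and Forcina, A. (1998).
A unified approach to likelihood inference on stochastic orderings in a nonparametric context.
\emph{J. Amer. Statist. Assoc.} \textbf{93}, 1112--1123.

\bibitem[D\"umbgen et~al.(2006)]{DFJ}
D\"umbgen, L., Freitag-Wolf, S. and Jongbloed, G. (2006).
Estimating a unimodal distribution from interval-censored data.
\emph{J. Amer. Statist. Assoc.} \textbf{101}, 1094--1106.

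\bibitem[Dykstra et~al.(1995)]{DKR}
Dykstra, R., Kochar, S. and Robertson, T. (1995).
Inference for likelihood ratio ordering in the two-sample problem.
\emph{J. Amer. Statist. Assoc.} \textbf{90}, 1034--1040.

\bibitem[Jongbloed(1998)]{Jongbloed}
Jongbloed, G. (1998).
The iterative convex minorant algorithm for nonparametric estimation.
\emph{J. Comput. Graph. Statist.} \textbf{7}, 310--321.

\bibitem[Karimireddy et~al.(2018)]{KSJ}
Karimireddy, S.~P., Stich, S.~U. and Jaggi, M. (2018).
Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients.
Preprint, arXiv:1806.00413.

\bibitem[Lauritzen et~al.(2021)]{LUZ}
Lauritzen, S., Uhler, C. and Zwiernik, P. (2021).
Total positivity in exponential families with application to binary variables.
\emph{Ann. Statist.} \textbf{49}, 1436--1459. arXiv:1905.00516.

\bibitem[Lee and Wright(2019)]{LW}
Lee, C.-p. and Wright, S.~J. (2019).
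Inexact successive quadratic approximation for regularized optimization.
\emph{Comput. Optim. Appl.} \textbf{72}, 641--674. arXiv:1803.01298.

\bibitem[M\"osching and D\"umbgen(2024)]{MD}
M\"osching, A. and D\"umbgen, L. (2024).
Estimation of a likelihood ratio ordered family of distributions.
\emph{Stat. Comput.} \textbf{34}, doi:10.1007/s11222-023-10370-9. arXiv:2007.11521.

\bibitem[Topkis(1976)]{Topkis}
Topkis, D.~M. (1976).
The structure of sublattices of the product of $n$ lattices.
\emph{Pacific J. Math.} \textbf{65}, 525--532.

\end{thebibliography}

\appendix

\section{Proofs and technical details}

\subsection{Proofs for Section~\ref{Sec:Estimation}}
\label{App:Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{Lem:Lattice}}]
An occupied cell northwest of $p$ is northwest of every cell in the rectangle, and an occupied cell southeast of $p'$ is southeast of every such cell. This proves~(a).

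For~(b), let $p=(j,k)$. Choose occupied cells $p_1$ in row $j$, $p_2$ northwest of $p$, $p_3$ in column $k$, and $p_4$ southeast of $p$. Then $p_1\vee p_2=(j,k')$ with $k'\ge k$, and $p_3\vee p_4=(j',k)$ with $j'\ge j$. The minimum of these two cells is $p$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{Thm:Existence}}]
Let $F:=f(\thb)$. We have $ne^t-w_pt\ge 2nt-nt\ge t$ for $t\ge0$, and $ne^t-w_pt\ge w_p|t|$ for $t<0$. So all summands of $f(\thb)$ lie in $[0,F]$, and
\[
	\theta_p\le F \ \text{ for all } p\in\PP ,
	\qquad
	\theta_p\ge-F \ \text{ for occupied } p .
\]
Next,
\begin{equation}
\label{eq:Supermodular}
	\theta_p+\theta_{p'} \ \le \ \theta_{p\wedge p'}+\theta_{p\vee p'}
	\quad\text{for all } p,p'\in\PP .
\end{equation}
This is trivial if $p$ and $p'$ are comparable componentwise. Otherwise it is the sum of the inequalities \eqref{eq:Theta} over the unit squares of the rectangle in Lemma~\ref{Lem:Lattice}(a). Hence each of $\theta_{p\wedge p'}$ and $\theta_{p\vee p'}$ is at least $\theta_p+\theta_{p'}-F$. Applied to \eqref{eq:Four}, this gives first $\theta_{p_1\vee p_2},\theta_{p_3\vee p_4}\ge-3F$ and then $\theta_p\ge-7F$.

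Thus the sublevel sets of $f$ in the nonempty closed set $\Theta$ are compact, and a minimizer exists. It is unique because $\Theta$ is convex and $f$ is strictly convex.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{Lem:Gain}}]
Let $\db:=\Psi(\thb)-\thb$ and $\ub:=\thh-\thb$. Since $\thb+\eps\ub\in\Theta$, the definition of $\Psi$ and the lower bound in \eqref{eq:Taylor} yield
\begin{equation}
\label{eq:Model}
	\phi_{\thb}(\db) \ \le \ \phi_{\thb}(\eps\ub)
	\ = \ \eps\Bigl(\langle\nabla f(\thb),\ub\rangle+\frac{\eps}{2}\|\ub\|_{\thb}^2\Bigr)
	\ \le \ -\eps\Delta(\thb) \ < \ 0 .
\end{equation}
So $\db\ne\bs0$, and $\rho_{\thb}'(0)>0$ by \eqref{eq:Slope}. Let $\tau$ be the largest number in $[0,\eps]$ with $\rho_{\thb}(\tau)\ge0$. Then $\tau>0$ and $\thb+\tau\db\in K$, and the upper bound in \eqref{eq:Taylor} yields
\begin{equation}
\label{eq:Gain}
	\rho_{\thb}(\tau)
	\ \ge \ -\tau\Bigl(\langle\nabla f(\thb),\db\rangle+\frac{\tau}{2\eps}\|\db\|_{\thb}^2\Bigr)
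	\ \ge \ -\tau\phi_{\thb}(\db)
	\ \ge \ \tau\eps\Delta(\thb) \ > \ 0 .
\end{equation}
Since $\rho_{\thb}$ is continuous, the strict inequality forces $\tau=\eps$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{Lem:Step}}]
We suppress $\thb$ in the notation. Let $t$ maximize $\rho$ on $[0,1]$, so that $\rho(t)\ge0$. Either $t_o=1$ or $\rho(2t_o)<0$, so by concavity $t\le2t_o$. Moreover, $t_*\ge t_o/2$ because $\alpha\le1$. If $t\ge t_*$, concavity therefore gives $\rho(t_*)\ge(t_*/t)\rho(t)\ge\rho(t)/4$.

If $t<t_*$, write $t_*=(1-\mu)t+\mu t_o$ with $\mu\in(0,1]$. Then $\mu\le t_*/t_o\le1/(2\alpha)$. Since $\rho(t)\le\delta t\le\delta t_o$, we also have $\rho(t_o)=(1-\alpha)\delta t_o\ge(1-\alpha)\rho(t)$. Hence
\[
	\rho(t_*) \ \ge \ (1-\mu)\rho(t)+\mu\rho(t_o)
	\ \ge \ (1-\mu\alpha)\rho(t) \ \ge \ \rho(t)/2 . \qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{Thm:Convergence}}]
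Since $\thh$ minimizes $f$ on the convex set $\Theta$, we have $\langle\nabla f(\thh),\etb-\thh\rangle\ge0$ for all $\etb\in\Theta$. Thus \eqref{eq:Slope} shows that $\Psi(\thh)=\thh$, and \eqref{eq:Taylor} shows that $(\eps/2)\|\etb-\thh\|_{\thh}^2\le\Delta(\etb)$ for $\etb\in K$.

Suppose that $\thb^{(s)}\in K$, as is true for $s=0$. Then the point $\thb$ to which the next step is applied lies in $K$ as well. If $\thb=\thh$, then $\Delta(\thb^{(s+1)})=0$. Otherwise, Lemmas~\ref{Lem:Gain} and \ref{Lem:Step} give $\rho_{\thb}(t_*)\ge\eps^2\Delta(\thb)/4$, whence
\[
	\Delta(\thb^{(s+1)}) \ = \ \Delta(\thb)-\rho_{\thb}(t_*)
	\ \le \ (1-\eps^2/4)\Delta(\thb)
	\ \le \ (1-\eps^2/4)\Delta(\thb^{(s)}) .
\]
In both cases $\thb^{(s+1)}\in K$, and the theorem follows by induction.
\end{proof}

\subsection{Details for the remarks in Section~\ref{Sec:Estimation}}
\label{App:Details}

\paragraph{The maximizer of $L$.}
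Let $\hh$ have entries $\exp(\widehat\theta_p)$ on $\PP$ and zeros elsewhere. It is TP2 by \eqref{eq:Supermodular}. Now let $\hb$ be any TP2 matrix with $L(\hb)>-\infty$. It is positive on the occupied cells, and hence on $\PP$ by \eqref{eq:TP2} and \eqref{eq:Four}. So $\thb:=(\log h_p)_{p\in\PP}$ belongs to $\Theta$, and
\[
	L(\hb) \ = \ n-f(\thb)-n\sum_{p\notin\PP}h_p \ \le \ n-f(\thh) \ = \ L(\hh) ,
\]
with equality only for $\hb=\hh$. As rescaling a row of $\hh$ preserves \eqref{eq:TP2}, it cannot increase $L$. Hence $\sum_k\widehat h_{jk}=\sum_k w_{jk}/n$ for each $j$, and $\hh$ has total mass one.

\paragraph{The stopping rule.}
For $\thb=\thh$, all terms in \eqref{eq:Stop} vanish. Otherwise let $\db:=\Psi(\thb)-\thb$, so that $-\phi_{\thb}(\db)=\delta(\thb)-\frac12\|\db\|_{\thb}^2$. The first inequality in \eqref{eq:Stop} is then immediate from \eqref{eq:Model}. On $[0,1]$, the function $t\mapsto\phi_{\thb}(t\db)$ is smallest at $t=1$, which implies $\|\db\|_{\thb}^2\le\delta(\thb)$. Thus \eqref{eq:Gain} gives $\Delta(\thb)\ge\rho_{\thb}(\eps)\ge-\eps\phi_{\thb}(\db)\ge\eps\delta(\thb)/2$.

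\paragraph{An explicit constant.}
Let $B:=\exp(7f(\thb^{(0)}))$ and $\thb,\etb\in K$. Theorem~\ref{Thm:Existence} and $\ell,m\le n$ give $1/B\le\exp(\eta_p)\le B$ and $n/B\le v_p(\thb)\le n^2B$. Since $T$ takes differences of neighbouring entries and $T^{-1}$ takes partial sums of at most $n$ entries, $\|\x\|/n\le\|T\x\|\le2\|\x\|$. The ratio \eqref{eq:Ratio} therefore lies between $1/(4nB^2)$ and $n^2B^2$, and $\eps=(2nB)^{-2}$ is admissible.

\end{document}
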